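# Sensor Requirements for the Stabilization of Uncertain Pure-feedback Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which states must be measured to regulate pure-feedback systems whose control coefficients are bounded below by a positive constant but are unknown and time-varying. Controllers are deterministic and causal, and must bound the state and input uniformly over each uncertainty class. The first state must always be measured. Given this, all classes can be regulated locally if and only if no three consecutive states are unmeasured, and semiglobally if and only if no two are. Global regulation needs the whole state, provided the controller's initial response to bounded measurements is bounded. The least numbers of sensors are therefore $\lceil n/3\rceil$, $\lceil n/2\rceil$ and $n$. The first is attained by one adaptive controller that knows no bounds on the plant. This controller works globally when the drift grows at most linearly and the coefficients are bounded.

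## 1 Introduction

Backstepping (Kanellakopoulos, Kokotović and Morse, 1991) handles severe uncertainty in lower triangular systems when the whole state is available. Hou, Deng and Duan (2015) apply it to pseudo-affine pure-feedback systems in which every control coefficient is unknown and may vary arbitrarily fast. Their controller needs only $n$ adaptive laws, but it reads all $n$ states. It is natural to ask which of these measurements can be removed.

When the control coefficients are known, the first state is often enough. This holds globally under linear growth (Qian and Lin, 2002), even at an unknown rate (Lei and Lin, 2006). It holds semiglobally for stabilizable, uniformly observable systems (Teel and Praly, 1994). Unknown constant coefficients can be lumped together by a change of coordinates (Liu, 2007). Other designs admit an uncertain sensor gain (Chen, Qian, Sun and Liang, 2018; Shen and Lin, 2022) or certain classes of time-varying coefficients (Yan, Zheng and Liu, 2019; Chen and Astolfi, 2021). Karafyllis, Aslanidis and Krstic (2026) allow time-varying coefficients throughout the chain together with unmeasured appended dynamics, but measure the chain itself.

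These results give sufficient conditions. On the negative side, Mazenc, Praly and Dayawansa (1994) show that finite escape of an unmeasured state can prevent global stabilization. That mechanism does not affect local or semiglobal control. Limits valid for all causal controllers have been studied mainly in discrete time (Xie and Guo, 2000; Ding, Peres, Ranade and Zhai, 2016).

In this paper, necessary and sufficient conditions on the measured set are obtained for the systems of Hou et al. The derivative of a measured state reveals the next state only up to an unknown positive factor. Locally, this is enough to bridge two unmeasured states, because the resulting error disappears near a zero crossing. It is not enough to bridge three. In particular, no Lipschitz feedback from $x_1$ keeps every fourth-order linear chain with time-varying coefficients in $[1,1000]$ bounded. To our knowledge, both directions of the local and semiglobal characterizations are new. The global case follows from Hou et al. and the argument of Mazenc et al., and is included for completeness.

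## 2 Problem Formulation

Consider

$$\dot x_i=\varphi_i(\bar x_i,\theta)+g_i(\bar x_{i+1},\theta)x_{i+1}\quad(i=1,\dots,n),\qquad y=(x_i)_{i\in S}.\tag{1}$$

Here $x_{n+1}=u$, $\bar x_i=(x_1,\dots,x_i)$, the functions $\varphi_i,g_i$ are $\mathcal C^1$, and $\theta(t)$ is bounded and piecewise continuous. The set $S\subseteq\{1,\dots,n\}$ lists the measured states. Let $m(S)$ be the largest number of consecutive indices in $\{1,\dots,n\}\setminus S$. We write $|\cdot|$ for the maximum norm.

Let $b>0$, and let $\rho,\phi$ be continuous, nonnegative and nondecreasing.

**Assumption 1:** $|\varphi_i(\bar x_i,\theta(t))|\le\rho(|\bar x_i|)\,|\bar x_i|$ for $i=1,\dots,n$.

**Assumption 2:** $b\le g_i(\bar x_{i+1},\theta(t))\le\phi(|\bar x_{i+1}|)$ for $i=1,\dots,n$.

The plants satisfying these assumptions form a *class* $\Sigma(b,\rho,\phi)$. The linear growth classes are $\Sigma_k=\Sigma(1/k,k,k)$, $k=1,2,\dots$

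A *controller* is any deterministic rule producing a locally bounded measurable input such that $y$ on $[0,T)$ determines $u$ on $[0,T)$. It is *regular* if there are $T,U>0$ such that, for $t\le T$, the bound $|y|\le1$ on $[0,t)$ implies $|u|\le U$ on $[0,t)$. It is *Lipschitz* if it has the finite-dimensional form $\dot\eta=F(\eta,y)$, $u=H(\eta,y)$, with fixed $\eta(0)$ and locally Lipschitz $F,H$. Lipschitz controllers are regular.

A controller *regulates* a class from $X\subseteq\mathbb R^n$ if, for every plant in the class and every $x(0)\in X$:

- the closed loop has a unique maximal solution, defined on $[0,\infty)$;
- $x(t)\to0$;
- $|x|$ and $|u|$ have a bound that may depend on the class and on $x(0)$, but not on the individual plant.

**Sensor Problem:** Call $S$ *locally sufficient* if each class can be regulated from some ball about the origin. Call it *semiglobally sufficient* if each class can be regulated from each ball. Call it *globally sufficient* if each class can be regulated from $\mathbb R^n$ by a regular controller. The controller may depend on the class and the ball. Find all sets of each kind.

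**Remark 1.** Assumptions 1 and 2 are those of Hou et al., with the constants absorbed into $\rho,\phi$ and an upper bound on $g_n$ added. Such a bound exists for each of their plants, since $g_n$ is continuous and $\theta$ is bounded.

## 3 Main results

We construct two control schemes, analyse their stability, and then show that their sensor requirements cannot be weakened.

### 3.1 Adaptive Control Scheme

Let $1\in S$ and $m(S)\le2$. The scheme uses repeated rescaling, as in Brockett and Liberzon (2000), and switching through a list of controllers, as in Fu and Barmish (1986). We begin with the chain

$$\dot x_i=a_i(t)x_{i+1},\qquad 1\le a_i(t)\le K,\tag{2}$$

where $K\ge2$ is known and the $a_i$ are measurable.

A *routine* samples $y$ at times $0,h,2h,\dots$, holds $u$ constant between samples, and stops at a positive sampling time. Its decisions depend only on the samples. Its duration and input have fixed bounds, whatever samples it receives.

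A routine is *halving* with tolerance $\varepsilon>0$ if $|x(0)|\le1$ implies $|x|\le1/2$ at the stopping time, for every chain (2) and all sampling errors of size at most $\varepsilon$. Running it *at scale $R$* means dividing the samples by $R$ and multiplying the inputs by $R$.

***Step 0: Repetition.*** Run a halving routine at scales $R,R/2,R/4,\dots$, starting from $|x(0)|\le R$. By Gronwall's inequality, the state during each run is at most a fixed multiple of the current scale. Each run has bounded duration and lasts at least $h$. Hence there are $M,\gamma>0$, independent of $R$ and $t_f$, such that

$$|x(t)|\le MRe^{-\gamma t}\qquad(0\le t\le t_f)\tag{3}$$

whenever the sampling errors are at most $\varepsilon R\,2^{-t_f/h}$.

Steps 1–3 construct a halving routine for $n=3$ and $S=\{1\}$, with tolerance $h^2$. Write $p=x_2$, $q=x_3$, and put

$$Q_k=(1+2K)\Big(1-\frac1{2K}\Big)^k,\qquad D=KQ_0+2.$$

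An integer $N$ will be chosen first, and then $h$ will be taken small. Constants in $O(h)$ depend only on $K$ and $N$.

A *kick* of size $w$ is the input $w/h$ held for one period. It changes $q$ monotonically by $w$ times a factor in $[1,K]$. Outside kicks, $u=0$.

Let $\sigma(t)\in\{-1,1\}$ be the sign of the sample at $t$ minus the sample at $t-h$, with $\operatorname{sgn}0=1$. We will have $|q|\le Q_0$ throughout Steps 1 and 2, and then

$$\sigma(t)p(t)\ge-Dh.\tag{4}$$

Otherwise $\sigma(t)p<-2h$ throughout the preceding period. The true increment of $\sigma(t)x_1$ would be below $-2h^2$, and two sampling errors could not reverse its sign.

***Step 1: Bring $p$ to a zero crossing.*** Wait one period, put $\sigma_0=\sigma(h)$, and apply a kick of size $-2\sigma_0$. Afterwards $1\le-\sigma_0q\le Q_0$. Wait until the first sampling time $t_1\ge2h$ with $\sigma(t_1)=-\sigma_0$.

Since $\sigma_0p$ decreases at rate at least one, (4) gives $t_1\le1+O(h)$. Applying (4) at $t_1-h$ and $t_1$ gives $|p(t_1)|\le2Dh$. On $[0,t_1]$ we have $|p|\le1+O(h)$, so $|x_1(t_1)|\le K+1+O(h)$.

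***Step 2: Reduce $q$ near the crossing.*** Put $P_0=2D$. Recursively choose integers $n_k>4(P_k+D)/Q_k$ and set

$$P_{k+1}=P_k+KQ_k(n_k+1).$$

For $k=0,\dots,N-1$, wait $n_k$ periods, read $\sigma$, and apply a kick of size $-\sigma Q_k/(2K)$.

Suppose this round starts with $|p|\le P_kh$ and $|q|\le Q_k$. Before the kick we have $\sigma q\ge-Q_k/4$. Otherwise

$$\sigma p\le P_kh-n_khQ_k/4<-Dh,$$

contrary to (4). After the kick, therefore,

$$-\tfrac34Q_k\le\sigma q\le\Big(1-\frac1{2K}\Big)Q_k.$$

As $K\ge2$, the round ends with $|q|\le Q_{k+1}$ and $|p|\le P_{k+1}h$. The $N$ rounds take time $O(h)$. With $\delta=Q_N$ and $h$ small, they leave

$$|x_1|\le K+2,\qquad p=O(h),\qquad |q|\le\delta.$$

***Step 3: Bring $x_1$ slowly to zero.*** Let $\sigma_1$ be the sign of the current sample. Apply a kick of size $-2\sigma_1\delta$, so that $\delta\le-\sigma_1q\le Q_0\delta$. Put $\tau_*=\sqrt{2(K+3)/\delta}$. At time $\tau\le\tau_*+1$ after the kick,

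$$\sigma_1x_1\le K+2-\tfrac12\delta\tau^2+O(h),\qquad |p|\le KQ_0\delta\tau+O(h).$$

A sample of sign $-\sigma_1$ thus appears by $\tau=\tau_*+h$. At the first such sample $x_1=O(h)$, because the preceding sample had the opposite sign. Wait one more period and stop. Then

$$|x|\le KQ_0\sqrt{2(K+3)\delta}+Q_0\delta+O(h).$$

This is at most $1/4$ if $N$ is large and then $h$ is small.

For $n=2$, the input plays the role of $q$. Use $u=-\sigma_0$ after the first period of Step 1, omit Step 2, and use $u=-\sigma_1\delta$ in Step 3. The same estimates apply. For $n=1$, use $u=-\sigma_1$ until the sample changes sign.

In each case, finish with one period of zero input. Also impose a fixed time limit larger than the durations just obtained. This gives, for $n\le3$ and $S=\{1\}$, a routine ending with $|x|\le1/4$ and $u=0$.

***Step 4: Connect the blocks.*** We obtain a halving routine for general $S$ by induction on $|S|$. Let $j\le4$ be the second element of $S$.

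The head $\bar x_{j-1}$ has the routine just constructed, with period $h_1$, input bound $U_1$ and tolerance $\varepsilon_1$. Feed it the samples of $x_1$ and call its command $v$. The tail $(x_j,\dots,x_n)$ has a halving routine by induction.

Let $\lambda\ge1$ be such that $\lambda h_1$ is a multiple of the tail routine's period. While $v$ is constant,

$$\xi=(x_j-v,\ x_{j+1}/\lambda,\ \dots,\ x_n/\lambda^{n-j})$$

satisfies a chain (2) in the time $\lambda t$, with input $u/\lambda^{n-j+1}$. On each head period, apply Step 0 afresh to this chain with $R=2U_1+1$.

Choose $\lambda$ so large that $\lambda^nMRe^{-\gamma\lambda h_1}\le1/2$. By (3), a period beginning with $|\xi|\le R$ ends with

$$|(x_j-v,x_{j+1},\dots,x_n)|\le1/2.$$

The next period therefore also begins with $|\xi|\le R$, as does the first. Moreover, $\int|x_j-v|\,dt\le MR/(\gamma\lambda)$ over each period.

The number of head periods is bounded independently of $\lambda$. By Gronwall's inequality, the head differs by $O(1/\lambda)$ from the ideal head driven by $v$, with the same coefficients and initial state. Enlarge $\lambda$ until this difference is at most $\min(\varepsilon_1/2,1/4)$. Then choose the overall tolerance below $\varepsilon_1/2$ and small enough for (3) with $t_f=\lambda h_1$.

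The head routine now receives valid samples of the ideal head. Hence the actual head ends with norm at most $1/2$. So does the tail, because the last command is $v=0$.

***Step 5: Dominate the drift.*** For a plant in $\Sigma_k$, put $\xi_i=x_i/\lambda^{i-1}$ for $i\le n+1$ and $\tau=\lambda t/k$, with a new gain $\lambda\ge1$. Then

$$\frac{d\xi_i}{d\tau}=kg_i\,\xi_{i+1}+w_i,\qquad 1\le kg_i\le k^2,\qquad |w_i|\le\frac{k^2}{\lambda}|\bar\xi_i|.$$

Use a halving routine with $K=k^2+1$. Compare a run from the unit ball with the solution having the same input, coefficients and initial state, but $w=0$. They differ by $O(1/\lambda)$. For large $\lambda$ this is below both the tolerance and $1/4$, so the run ends with $|\bar\xi_n|\le3/4$.

Repetition at scales $R(3/4)^l$, $l=0,1,\dots$, gives a controller $\mathcal C(k,R)$. There are constants $M_k\ge1$ and $\gamma_k>0$ such that

$$|u(t)|\le M_kRe^{-\gamma_kt},\qquad |x(t)|\le M_kRe^{-\gamma_kt}.\tag{5}$$

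The first bound holds for any measurements. The second holds for plants in $\Sigma_k$ with $|x(0)|\le R$.

***Step 6: Adapt.*** There is $C_k\ge1$ such that every trajectory of a plant in $\Sigma_k$ satisfies

$$\sup_{[t-1,t]}|x|\le C_k\sup_{[t-1,t)}\max(|x_1|,|u|).\tag{6}$$

Suppose not. After normalization, there are trajectories on $[0,1]$ obeying the inequalities of $\Sigma_k$, with $\sup|x|=1$ and with $x_1,u\to0$ uniformly. They are uniformly Lipschitz, so a subsequence converges uniformly to some $x^*\not\equiv0$ with $x_1^*\equiv0$.

If $\bar x_i^*\equiv0$ and $i<n$, the $i$th equation shows that $\int g_ix_{i+1}\,dt\to0$ on every subinterval. Since $g_i\ge1/k$, this forces $x^*_{i+1}\equiv0$. Thus $x^*\equiv0$, a contradiction.

The adaptive controller applies $u=0$ on $[0,1)$ and starts stage 1 at $T_1=1$. At the start $T_k$ of stage $k$, it sets

$$Y_k=\sup_{[0,T_k)}\max(|x_1|,|u|),\qquad R_k=C_kY_k,$$

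and starts $\mathcal C(k,R_k)$. Stage $k+1$ begins at the first integer $T_{k+1}>T_k$, if there is one, such that

$$|x_1(t)|\le M_kR_ke^{-\gamma_k(t-T_k)}\tag{7}$$

has failed somewhere on $[T_k,T_{k+1}]$. If $Y_1=0$, the controller keeps $u=0$.

### 3.2 Linear Control Scheme

Now let $1\in S$ and $m(S)\le1$. Fix a class and a radius $R$. We combine backstepping with filtered derivatives and a polyhedral invariant set (see Blanchini, 1999). For a related use of lead compensation in planar systems, see Qian, He and Zou (2022).

We build a list of constraints $|\ell|\le c_\ell$, where each $\ell$ is linear in the plant and filter states. A constraint is *inward* if $d|\ell|/dt\le-1$ whenever it is active and all constraints hold, for all values of $\varphi_j,g_j$ allowed by Assumptions 1 and 2. By symmetry it suffices to check $\ell=c_\ell$. Adding constraints preserves inwardness.

The construction passes through the indices $i\in S\cup\{n+1\}$ in increasing order and maintains three properties:

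1. The constraints bound $\bar x_i$ and the filter states introduced so far.
2. They hold strictly when $|\bar x_i|\le R$ and the filter states are zero.
3. Only the last constraint involves $x_i$, and all the others are inward. The last is $|z|\le Z$, where $z=x_i-\alpha$ and $\alpha$ is linear in earlier measured states and filter states.

***Step 0:*** Start at $i=1$ with $\alpha=0$ and $Z=R+1$.

***Step $i$*** $(i\in S)$***:*** Under the current constraints, choose bounds $|\bar x_i|\le X$ and $|\varphi_i|+|\dot\alpha|\le F_0$. For $W>1$, define

$$A=\frac{F_0+1}{b},\qquad \mu=\frac{W+A}{Z},\qquad \zeta=x_{i+1}+\mu z,$$

and add the constraint $|\zeta|\le W$. At $z=Z$ we now have $x_{i+1}\le-A$, hence $\dot z\le-1$. Thus $|z|\le Z$ becomes inward.

On the initial set, $|z|\le\vartheta Z$ for some $\vartheta<1$. For large $W$ it follows that, initially,

$$|\zeta|\le R+\vartheta(W+A)<W-1.$$

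If $i+1\in S\cup\{n+1\}$, the step is complete and the next virtual control is $-\mu z$.

Otherwise $i+2\in S\cup\{n+1\}$. Consider

$$e=\dot x_i+b\mu z=\varphi_i+b\zeta+(g_i-b)x_{i+1}.$$

If $\zeta\ge W-1$, then $x_{i+1}\ge-A-1$, and so

$$e\ge b(W-1)-F_0-(A+1)\,\phi\big(\max(X,A+1)\big).$$

The last two terms do not depend on $W$. We may therefore fix $W$ so large that

$$\zeta\ge W-1\ \Longrightarrow\ e\ge2.\tag{8}$$

Choose $E$ such that the constraints imply $|e|\le E-1$, and put $\kappa=1/(E+1)$. Introduce the filter $\dot f=\lambda(e-f)$, $f(0)=0$. It is realized without differentiation by

$$f=\eta+\lambda x_i,\qquad \dot\eta=\lambda(b\mu z-f),\qquad \eta(0)=-\lambda x_i(0).$$

Take $-Lf$ as the next virtual control, and add

$$|f|\le E,\qquad |\zeta-\kappa f|\le W-\kappa,\qquad |x_{i+2}+Lf|\le R+1.\tag{9}$$

These hold strictly on the initial set. We choose $L$ and then $\lambda\ge1$ by checking three faces.

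- At $\zeta=W$, (9) gives $f\ge1$, so $x_{i+2}\le R+1-L$. In $\dot\zeta=\varphi_{i+1}+\mu\dot z+g_{i+1}x_{i+2}$, the first two terms are bounded independently of $L$ and $\lambda$. Hence $\dot\zeta\le-1$ for large $L$.
- At $f=E$, we have $\dot f\le-\lambda\le-1$.
- At $\zeta-\kappa f=W-\kappa$, the bounds $\zeta\le W$ and $f\ge-E$ give $f\le1$ and $\zeta\ge W-1$. By (8), $\dot f\ge\lambda$. Since $\dot\zeta$ is bounded independently of $\lambda$, we get $\dot\zeta-\kappa\dot f\le-1$ for large $\lambda$.

The three properties now hold at $i+2$.

On reaching $n+1$, set $u=\alpha$ and discard the last constraint, which then holds automatically. All remaining constraints are inward.

### 3.3 Stability Analysis

**Theorem 1.** *Let $1\in S$ and $m(S)\le2$, and apply the controller of Section 3.1, which depends only on $n$ and $S$. For each $k$ there is $\Gamma_k$ such that, for every plant in $\Sigma_k$ and every $x(0)\in\mathbb R^n$,*

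$$\sup_{t\ge0}\max(|x(t)|,|u(t)|)\le\Gamma_k|x(0)|.$$

*At most $k$ stages occur, and $x(t)\to0$ exponentially. For any class $\Sigma(b,\rho,\phi)$, the same conclusions hold when $k\ge\max(1/b,\rho(1),\phi(1))$ and $|x(0)|\le1/\Gamma_k$.*

*Proof.* Let the plant belong to $\Sigma_k$. The input is piecewise constant with locally finitely many jumps, and the plant has linear growth. The solution is therefore unique and global.

If $Y_1=0$, then $x\equiv0$ by (6). Otherwise, suppose stage $k$ is reached. Then (6) gives $|x(T_k)|\le R_k$, and (5) shows that (7) never fails. So there are at most $k$ stages.

Suppose stage $l<k$ ends. On $[0,T_{l+1}-1]$, both $|x_1|$ and $|u|$ are at most $M_lR_l$. By (6),

$$|x(T_{l+1}-1)|\le C_kM_lC_lY_l.$$

The bound on $u$ persists during the remaining unit interval. Gronwall's inequality thus bounds $Y_{l+1}/Y_l$ by a constant depending only on $k$. It also bounds $Y_1/|x(0)|$.

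If $l$ is the last stage, then $|x_1|,|u|\le M_lC_lY_l$ for all time, and both decay exponentially. By (6), the state has the asserted bound and decays exponentially.

For a general class, saturate the state and input arguments of $\varphi_i$ and $g_i$ at $\pm1$. The modified plant is locally Lipschitz and obeys the inequalities of $\Sigma_k$, which is all that was used above. If $|x(0)|\le1/\Gamma_k$, its solution never leaves the unit cube, and hence solves the original closed loop. ∎

**Theorem 2.** *Let $1\in S$ and $m(S)\le1$. For every class and every $R$, the controller of Section 3.2 regulates the class from $|x(0)|\le R$, with exponential convergence. It is linear, time-invariant and of order $n-|S|$, and it is initialized from $y(0)$.*

*Proof.* Let $w$ collect the plant and filter states, and put $V(w)=\max_\ell|\ell(w)|/c_\ell$. This is a norm, and $V(w(0))<1$.

Suppose $0<V\le1$. Since $\rho$ and $\phi$ are nondecreasing, the values $\varphi_j/V$ and $g_j$ are allowed at the point $w/V$. Inwardness at that point gives $d|\ell(w)|/dt\le-V$ for each $\ell$ attaining the maximum. Hence, almost everywhere,

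$$\dot V\le-V/\max_\ell c_\ell.$$

The solution stays in $\{V<1\}$ and decays exponentially, uniformly over the class. It is unique because the closed loop is locally Lipschitz. ∎

### 3.4 Necessity Analysis

**Theorem 3.** *Suppose $2\le j\le n-2$, the states $x_j,x_{j+1},x_{j+2}$ are unmeasured, and $B\ge1000\,b>0$. Consider the linear chains*

$$\dot x_i=\theta_i(t)x_{i+1},\qquad b\le\theta_i(t)\le B,$$

*with piecewise continuous $\theta$. Fix $x(0)$ with $x_{j+1}(0)x_{j+2}(0)\ne0$, and any controller for which all these closed loops have unique maximal solutions, defined on $[0,\infty)$. Then*

$$\sup_\theta\ \sup_{t\ge0}|x(t)|=\infty.$$

*If the controller is Lipschitz, a single such $\theta$ makes $x$ unbounded.*

*Proof.* Write $(p,q,r,v)=(x_j,x_{j+1},x_{j+2},x_{j+3})$. The equations involving $p,q,r$ have the form

$$\dot x_{j-1}=d\,p,\qquad \dot p=a\,q,\qquad \dot q=\beta\,r,\qquad \dot r=c\,v.\tag{10}$$

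Constant rescalings of the states multiply the coefficients by arbitrary positive constants. We may therefore assume that the ranges

$$d\in[\tfrac13,4],\qquad a\in[\tfrac1{18},32],\qquad \beta\in[\tfrac1{960},1],\qquad c\in[1,108]$$

are admissible, and hold all other coefficients at one.

We use the following observation. Take a closed-loop solution on a finite interval. Change $p,q,r$ and their four coefficients so that (10) still holds with the same $x_{j-1}$ and $v$. The measurements are unchanged, so the controller produces the same input. The modified trajectory is thus also a closed-loop solution.

Define

$$J=\max\big(|qr|,\ |p|^{1/2}|r|^{3/2}\big).$$

Then $J\le|x|^2$ and $J(0)>0$. It suffices to show that a solution on $[0,t_0]$ with $J(t_0)>0$ has an admissible finite extension ending with $J\ge2J(t_0)$.

*Normalization.* Put $r_0=r(t_0)$ and $\tau=J(t_0)/r_0^2$. Use the time $(t-t_0)/\tau$ and the variables

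$$p/(r_0\tau^2),\qquad q/(r_0\tau),\qquad r/r_0,\qquad \tau v/r_0,\qquad x_{j-1}/(r_0\tau^3).$$

This preserves (10) and the coefficient values, and divides $J$ by $J(t_0)$. We may thus start at time zero with $r=1$ and $\max(|p_0|,|q_0|)=1$, and must reach $J\ge2$.

*A trial extension.* Take $d=\beta=c=1$. Put $a_0=1/4$ if $p_0\ge1/2$, and $a_0=4$ otherwise. Use $a=a_0$ until $q\ge1/4$, and $a=1$ afterwards. By causality and uniqueness, this defines a piecewise constant function of time.

Stop at the first time $t_1$ when $q=4$ or $r\in\{1/2,2\}$. This time is finite, because $\dot q\ge1/2$ before it. If $q(t_1)=4$, then $J\ge2$ and we are done. Assume therefore that $r$ has changed by at least $1/2$.

Divide $[0,t_1]$ into the consecutive, possibly empty, intervals

$$I_-=\{q\le-\tfrac14\},\qquad I_0=\{|q|\le\tfrac14\},\qquad I_+=\{q\ge\tfrac14\}.$$

Their lengths are at most $3/2$, $1$ and $15/2$. On $I_-\cup I_0$ we have $dp/dq=a_0q/r$. Thus, within $I_0$, $p$ first falls by at most $a_0/16$ and then rises by at most $a_0/16$. Its oscillation there is at most $1/4$.

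We also have $|p|\ge1/4$ on $I_0$, by the following exhaustive cases.

- If $p_0\ge1/2$, the total decrease of $p$ is at most $a_0q_0^2\le1/4$.
- If $p_0=-1$, then $p\le-3/4$ on $I_0$.
- If $p_0<1/2$ and $q_0=-1$, then $p\le\frac12-(1-q^2)$ while $q\le0$. Hence $p\le-7/16$ for $-1/4\le q\le0$, and $p\le-1/2+1/4$ for $0\le q\le1/4$.
- If $q_0=1$, then $I_0$ is empty.

*An indistinguishable extension.* On one of the three intervals, say $[s,s']$, we have $|r(s')-r(s)|\ge1/6$. Keep the trial extension up to $s$. From then on, take $c=108$ and $\beta=1/960$, giving

$$\tilde r(t)=r(s)+108\big(r(t)-r(s)\big),\qquad \tilde q(t)=q(s)+\frac1{960}\int_s^t\tilde r.$$

There is a first time $T\in(s,s']$ with $|\tilde r(T)|=16$. On $[s,T]$,

$$|\tilde q-q(s)|\le\frac{16\cdot15/2}{960}=\frac18.$$

If the interval is $I_-$ or $I_+$, keep $\tilde p=p$ and $d=1$, and replace $a$ by $aq/\tilde q$. The ratio $q/\tilde q$ lies in $[2/9,2]$ on $I_-$ and in $[2/3,32]$ on $I_+$. The new coefficient is therefore admissible. At time $T$ we have $J\ge16/8=2$.

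If the interval is $I_0$, take $a=1/4$ and let $\tilde p$ solve $\dot{\tilde p}=\tilde q/4$ from $p(s)$. Then

$$|\tilde p-p(s)|\le\tfrac3{32}\le\tfrac12|p(s)|.$$

The bounds on the trial extension give $p/p(s)\in[1/2,2]$. Hence $d=p/\tilde p$ lies in $[1/3,4]$, and this choice leaves $x_{j-1}$ unchanged. At time $T$ we have $J\ge(1/8)^{1/2}16^{3/2}>2$.

In both cases the new coefficients are piecewise continuous, and the observation above applies. Iterating proves the first assertion.

*Lipschitz controllers.* To obtain a single piecewise continuous $\theta$, we must keep the doubling times from accumulating. It suffices to extend any solution with $r(t_0)\ne0$ so that $r(t_0+1)\ne0$, in the original time. Shortly afterwards $qr\neq0$, and finitely many doublings make $J$ as large as desired. Alternating these operations gives the required $\theta$.

First take all coefficients equal to one on $[t_0,t_0+1]$. Let $\Lambda$ be a Lipschitz constant of the closed loop on a compact neighbourhood of this trajectory, valid for all $c\in[1,2]$. Divide the interval into finitely many pieces of length at most $\Lambda^{-1}\ln1.4$.

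Suppose $[t',t'']$ is the first piece with $r(t'')=0$. Let $s$ maximize $|r|$ on it, so that $r(s)\ne0$. Replace $c$ by $1+\delta$ on $[s,t'']$. For small $\delta>0$, the whole new trajectory stays in the interior of the neighbourhood. Its deviation $\Delta$ from the old one satisfies

$$\big|\Delta(t)-\delta\big(r(t)-r(s)\big)\mathbf e\big|\le\Lambda\int_s^t|\Delta|\qquad(s\le t\le t''),$$

where $\mathbf e$ is the coordinate vector of $r$. Gronwall's inequality yields

$$|\tilde r(t'')+\delta r(s)|\le2\delta|r(s)|\big(e^{\Lambda(t''-s)}-1\big)\le0.8\,\delta|r(s)|.$$

Thus $\tilde r(t'')\ne0$. Finitely many such corrections give $r(t_0+1)\ne0$. ∎

**Theorem 4.** *A measured set $S$ is*

1. *locally sufficient if and only if $1\in S$ and $m(S)\le2$;*
2. *semiglobally sufficient if and only if $1\in S$ and $m(S)\le1$;*
3. *globally sufficient if and only if $S=\{1,\dots,n\}$.*

*The smallest such sets have $\lceil n/3\rceil$, $\lceil n/2\rceil$ and $n$ elements. The condition in part 1 is also necessary and sufficient for one controller to regulate every $\Sigma_k$ from $\mathbb R^n$.*

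*Proof.* If $1\notin S$, adding a small constant to $x_1$ in a chain of integrators changes no measurement. The two solutions cannot both converge to zero. So assume $1\in S$.

Part 1 and the last assertion follow from Theorems 1 and 3. Sufficiency in part 2 is Theorem 2.

*Necessity in part 2.* Suppose $p=x_j$ and $q=x_{j+1}$ are unmeasured. Fix any $\epsilon\in(0,1)$, write $v=x_{j+2}$, and consider

$$\dot x_{j-1}=\theta(t)p,\qquad \dot p=q,\qquad \dot q=q^3+v,\qquad |\theta-1|\le\epsilon,\tag{11}$$

with all other equations pure integrators. These plants lie in one class. Suppose a controller regulates it from the ball of radius $P=4+4/\epsilon$.

Take the solution with $\theta\equiv1$, $p(0)=P$ and all other initial states zero. Using its signal $v$, solve the last two equations of (11) from $\tilde p(0)=P$, $\tilde q(0)=1$. The difference $\Delta=\tilde q-q$ satisfies $\Delta(0)=1$ and

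$$\dot\Delta=\Delta(q^2+q\tilde q+\tilde q^2)\ge\tfrac14\Delta(|q|+|\tilde q|)^2\ge\tfrac14\Delta^2(|q|+|\tilde q|)\ge\tfrac14\Delta^3.$$

Hence $\tilde q$ escapes at some time $T\le2$, and

$$\int_0^T(|q|+|\tilde q|)\,dt\le4\int_0^T\frac{\dot\Delta}{\Delta^2}\,dt\le4.$$

It follows that $\tilde p\ge P-4$, that $|p-\tilde p|\le4$, and that $\tilde p$ has a limit at $T$. Thus $\tilde\theta=p/\tilde p$ satisfies $|\tilde\theta-1|\le\epsilon$ and extends to an admissible continuous function on $[0,\infty)$.

With this coefficient, the measurements are unchanged on $[0,T)$. The escaping trajectory is therefore a closed-loop solution starting in the same ball, a contradiction.

*Sufficiency in part 3.* We use Theorem 1 of Hou et al. (2015). It assumes $|\varphi_i|\le c_i\rho_i(\bar x_i)\sum_{l\le i}|x_l|$, $g_i\ge b_i>0$, and $g_i\le B_i\phi_i(\bar x_{i+1})$ for $i<n$, with known $\mathcal C^1$ functions $\rho_i,\phi_i$. It provides a $\mathcal C^1$ dynamic state feedback with bounded signals and $x(t)\to0$ from every initial state. The integrated Lyapunov inequality in its proof depends on the plant only through the constants $b_i,c_i,B_i$, so the signal bounds are uniform. Apply it with smooth majorants of $\rho(|\bar x_i|)$ and $\phi(|\bar x_{i+1}|)$.

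*Necessity in part 3.* We follow Mazenc et al. (1994). Let $j\notin S$, and add $x_j^3$ to the $j$th equation of a chain of integrators. Given a regular controller with constants $T$ and $U\ge1$, start with $x_j=L$ and all other states zero, where $L$ is large.

While $t<T$ and the other states lie in $[-1,1]$, we have $\dot x_j\ge x_j^3/2$. This can last for time at most $L^{-2}<T$, during which $\int x_j\,dt\le2/L$. The other states therefore stay below $\max(2/L,U/L^2)<1$ in modulus. So the solution ceases to exist by time $L^{-2}$.

Finally, if $1\in S$ and $m(S)\le m$, each measured state accounts for itself and at most $m$ following states. Thus $|S|\ge\lceil n/(m+1)\rceil$, with equality for $S=\{1,m+2,2m+3,\dots\}$. ∎

**Remark 2.** The constant 1000 has not been optimized, but Theorem 3 does need a ratio bounded away from one. A linear observer-based controller for a chain of integrators has a quadratic Lyapunov function, so it tolerates small time-varying coefficient errors. The semiglobal obstruction (11) is different: it needs only one uncertain coefficient, with an arbitrarily small range.

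## 4 Examples

### 4.1 Academic Example

Hou et al. use both states to regulate

$$\dot x_1=\theta_1\Big(x_1+x_2+\frac{x_2^3}5\Big),\qquad \dot x_2=\theta_2\Big(x_1x_2+u+\frac{u^3}7\Big),$$

where the $\theta_i(t)$ vary in compact positive intervals. If the intervals are known, Theorem 2 gives regulation from any prescribed ball using $x_1$ alone. The controller is

$$u=-L(\eta+\lambda x_1),\qquad \dot\eta=\lambda(b\mu x_1-\eta-\lambda x_1),\qquad \eta(0)=-\lambda x_1(0),$$

with $\mu$, $L$ and $\lambda$ chosen in that order. If the intervals are unknown, Theorem 1 still gives local regulation from $x_1$.

### 4.2 Realistic Example

The missile roll model in the same paper has the form

$$\dot x_1=x_2,\qquad \dot x_2=g_2(x_3,\theta(t))\,x_3,\qquad \dot x_3=(u-x_3)/\tau_a.$$

Its states are the roll angle, roll rate and aileron deflection. Suppose $g_2$ lies between two unknown positive constants, as in their simulation, and $\tau_a>0$ is unknown. The plant then belongs to some $\Sigma_k$, and $m(\{1\})=2$. By Theorem 1, the roll angle alone suffices for global regulation, however fast the aerodynamic coefficient varies.

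## 5 Conclusion

For the uncertainty classes and controllers of Section 2, the first state must be measured. The longest admissible run of unmeasured states is two for local regulation, one for semiglobal regulation, and zero for global regulation by regular controllers. Under linear growth, runs of two also permit global regulation with all bounds unknown.

The schemes establish what is possible. Their gains may be very large, and persistent measurement noise has not been treated. We have not determined the critical ratio in Theorem 3, or whether a smooth controller can replace the switching scheme when $m(S)=2$.
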